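# The exact order of the cost of short and long steps in splitting methods with a subdifferential

Claude

*Autonomous unpublished manuscript*

**Abstract** Dong's splitting method accepts resolvent steps of any length on convex programs. We determine, up to absolute constants, how much any method can achieve with such steps. Let $F$ be monotone and $l$-Lipschitz, let $B$ be the subdifferential of a proper closed convex function, and suppose that $F+B$ has a zero within distance $R$ of the starting point. If the resolvent of $B$ is called with prescribed steps $\alpha_1,\dots,\alpha_N$, then the best dimension-free bound on the natural residual has order $lR/(1+W)$, where $W>0$ solves
$$W=\sum_{k=1}^N\min\Big\{1,\sqrt{l\alpha_kW},\sqrt{W/(l\alpha_k)}\Big\}.$$
The upper bound is attained by an explicit splitting method. The lower bound holds on linearly constrained convex programs, for deterministic methods and, in infinite dimensions, for randomized ones. In particular, a constant step permits the rate $lR/N$ exactly when $1/N\lesssim l\alpha\lesssim N$.

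**Key words** monotone inclusion, splitting method, step size, convex program, oracle complexity.

**AMS subject classifications** 90C25, 90C60, 47H05

## 1 Introduction

We study the inclusion
$$0\in F(x)+B(x),\qquad B=\partial f, \tag{1}$$
in a real Hilbert space $H$. Here $F$ is monotone and $l$-Lipschitz on $H$, and $f$ is proper, closed and convex. Put
$$J(x,\alpha)=(I+\alpha B)^{-1}(x-\alpha F(x)),\qquad r(x)=l\,\|x-J(x,1/l)\|.$$
The natural residual $r$ vanishes precisely at the solutions of (1).

Tseng's method [14] ties the step $\alpha$ to $1/l$. Dong [6] replaced its step size test by a one-sided test, which every step passes when $F$ is linear and skew. The optimality system of a linearly constrained convex program has this form, and [6, Example 1] presents the resulting free choice of step as an advantage. For a normal cone the resolvent does not depend on the step. For other subdifferentials it does, and a very short or very long step may reveal little about $B$.

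Our aim is to measure this loss for every step sequence, and so to find how far any method using the steps of [6] can be improved. A *call* with step $\alpha$ returns $(I+\alpha B)^{-1}(z)$ at a chosen point $z$. Given steps $\alpha_1,\dots,\alpha_N$, define $W>0$ by
$$W=\sum_{k=1}^N\min\{1,\sqrt{W/\kappa_k}\},\qquad \kappa_k=\max\{l\alpha_k,\,1/(l\alpha_k)\}. \tag{2}$$
The function $M\mapsto M^{-1}\sum_k\min\{1,\sqrt{M/\kappa_k}\}$ decreases continuously and strictly from $+\infty$ to $0$. Hence $W$ is well defined, and
$$W\le M\iff \sum_{k=1}^N\min\{1,\sqrt{M/\kappa_k}\}\le M. \tag{3}$$

Theorems 2.1 and 3.1 show that $W$ is the effective number of calls. If a solution lies within distance $R$ of the starting point, the optimal dimension-free bound on $r$ has order $lR/(1+W)$. The constants are absolute, and we have not tried to optimize them. The upper bound uses $B=\partial f$ and is not claimed for general maximal monotone $B$.

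The closest earlier results concern $F=0$. Güler [8] obtained an objective error of order $R^2/(\sum_k\sqrt{\alpha_k})^2$, and Jang, Das Gupta and Ryu [9] proved the exact lower bound for prescribed steps. Park and Ryu [13] treated general maximal monotone $B$ with a constant step. In these results longer steps are always better. For $F\ne0$, residual bounds of order $1/N$ are known for steps comparable to $1/l$; see Cai, Oikonomou and Zheng [3]. Rates with both a $1/N$ term and a $1/N^2$ term occur when a smooth convex part is accessed through its gradient [5, 12]. We know of no earlier matching bounds for (1) with nonsmooth $f$ and arbitrary steps.

Combining the known lower bounds would not give (2). One problem must resist short, long and moderate steps together, in whatever order they arrive. We build it from three kinds of links, each of which stops one kind of call. The upper bound, in turn, must use moderate steps without losing the momentum gathered from short ones.

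NOTATION. The conjugate of $f$ is $f^*$, so that $\partial f^*=B^{-1}$. We write $\lesssim$ and $\asymp$ for inequality and equality up to constant factors. We use two standard facts [2]. The resolvent of a maximal monotone operator and its difference from $I$ are nonexpansive. The sum of a subdifferential and a Lipschitz, strongly monotone operator on the whole space has a unique zero.

## 2 Method and its convergence

We first give a basic iteration for $0\in G(x)+\partial\varphi(x)$ in a Hilbert space, where $G$ is monotone and $L$-Lipschitz and $\varphi$ is proper, closed and convex. It will be applied to regularized primal and dual forms of (1).

**Algorithm 1**

Step 0. Take steps $\beta_k\in(0,1/L]$ and a point $x^0$. Set $u^0=x^0$, $t_0=0$ and $k=1$.

Step 1. Set
$$a_k=\min\Big\{\frac1L,\ \frac{\beta_k+\sqrt{\beta_k^2+4\beta_kt_{k-1}}}2\Big\},\qquad t_k=t_{k-1}+a_k,\qquad \theta_k=\frac{\beta_k}{a_k}.$$

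Step 2. Compute
$$w^k=(1-\theta_k)x^{k-1}+\theta_k\big(u^{k-1}-a_kG(u^{k-1})\big),$$
$$y^k=(I+\beta_k\partial\varphi)^{-1}(w^k),\qquad g^k=(w^k-y^k)/\beta_k.$$

Step 3. Compute
$$\bar u^k=u^{k-1}-a_k\big(G(u^{k-1})+g^k\big),\qquad u^k=u^{k-1}-a_k\big(G(\bar u^k)+g^k\big),$$
$$x^k=(t_{k-1}x^{k-1}+a_k\bar u^k)/t_k.$$
Increase $k$ by one and return to Step 1.

The weights $a_k$ are those of the accelerated proximal point method [8], capped at $1/L$. Step 3 is Tseng's correction [14] with averaging as in [10]. A related combination for smooth $\varphi$ appears in [5]. Here the coefficient $\theta_k$ in the call may exceed the averaging coefficient $a_k/t_k$, which lets one iteration use steps of very different lengths.

**Theorem 2.1** Suppose that (1) has a solution within distance $R$ of $x^0$. For any prescribed $\alpha_1,\dots,\alpha_N>0$ there is a deterministic method, depending only on $l$ and these steps, with the following properties. It makes $N$ calls with these steps in the given order, evaluates $F$ at most $2N+1$ times, and returns a point $x$ with
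$$r(x)\le 2\cdot10^6\,\frac{lR}{1+W}.$$

The proof rests on two lemmas.

**Lemma 2.2** In Algorithm 1, let $G$ be strongly monotone with modulus $\sigma\ge0$. The following hold for $n\ge1$.

(a) For all $x\in\operatorname{dom}\varphi$,
$$\varphi(x^n)-\varphi(x)+\langle G(x),x^n-x\rangle+\sigma\|x^n-x\|^2\le\frac{\|x^0-x\|^2}{2t_n}.$$
In particular, $2\sigma t_n\|x^n-x^*\|^2\le\|x^0-x^*\|^2$ for a zero $x^*$ of $G+\partial\varphi$.

(b) For all $M>0$,
$$\sum_{k=1}^n\min\{1,\sqrt{M\beta_k}\}\le Lt_n+2\sqrt{Mt_n}.$$

*Proof.* Part (a). The second entry in the definition of $a_k$ is the positive root of $a^2=\beta_k(t_{k-1}+a)$. Hence $\beta_k\le a_k$ and $a_k^2\le\beta_kt_k$, that is,
$$a_k/t_k\le\theta_k\le1.$$
We have $y^k=(1-\theta_k)x^{k-1}+\theta_k\bar u^k$ and $g^k\in\partial\varphi(y^k)$. The subgradient inequality, tested at $x^{k-1}$ and at $x$, gives
$$\varphi(y^k)\le(1-\theta_k)\varphi(x^{k-1})+\theta_k\big(\varphi(x)+\langle g^k,\bar u^k-x\rangle\big).$$
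Moreover, $x^k=(1-\nu)x^{k-1}+\nu y^k$ with $\nu=a_k/(\theta_kt_k)\in(0,1]$. By convexity,
$$t_k\varphi(x^k)\le t_{k-1}\varphi(x^{k-1})+a_k\varphi(x)+a_k\langle g^k,\bar u^k-x\rangle. \tag{4}$$
For $k=1$ we have $\theta_1=\nu=1$, and the terms containing $\varphi(x^0)$ are absent.

Since $a_kL\le1$, Step 3 gives $\|u^k-\bar u^k\|\le\|u^{k-1}-\bar u^k\|$. Therefore
$$\begin{aligned}
2a_k\langle G(\bar u^k)+g^k,\bar u^k-x\rangle
&=\|u^{k-1}-x\|^2-\|u^k-x\|^2+\|u^k-\bar u^k\|^2-\|u^{k-1}-\bar u^k\|^2\\
&\le\|u^{k-1}-x\|^2-\|u^k-x\|^2.
\end{aligned}$$
Insert this in (4), use
$$\langle G(\bar u^k),\bar u^k-x\rangle\ge\langle G(x),\bar u^k-x\rangle+\sigma\|\bar u^k-x\|^2,$$
and sum over $k$. Since $x^n=\sum_ka_k\bar u^k/t_n$, convexity of the squared norm gives the first claim. The second follows from $-G(x^*)\in\partial\varphi(x^*)$.

Part (b). If $a_k=1/L$, the $k$th term is at most $La_k$. Otherwise
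$$\sqrt{\beta_k}=a_k/\sqrt{t_k}\le2(\sqrt{t_k}-\sqrt{t_{k-1}}).$$
Summing gives the claim. ∎

To obtain a residual bound without a logarithmic factor, we use recursive regularization [1, 4].

**Lemma 2.3** Let $G$ be monotone and $1$-Lipschitz, and let $G+\partial\varphi$ have a zero within distance $R_0$ of $z_0$. Let $M>0$, and let finitely many steps $\beta_k\in(0,1/2]$ satisfy
$$\sum_k\min\{1,\sqrt{M\beta_k}\}\ge M/6. \tag{5}$$
Let $m$ be the largest integer with $4^m\le\max\{1,M/20000\}$. Using an initial part of these steps, and two evaluations of $G$ per call, one can compute a point $z$ for which there are $z'$ and $v\in(G+\partial\varphi)(z')$ with
$$\|z-z'\|\le4^{-m}R_0,\qquad\|v\|\le\tfrac{16}7\,4^{-m}R_0.$$

*Proof.* Let $z_0^*$ be the given zero. If $m=0$, take $z=z_0$, $z'=z_0^*$ and $v=0$. Otherwise set $G_0=G$ and, for $j=1,\dots,m$,
$$\mu_j=4^{j-1-m},\qquad D_j=32/\mu_j,\qquad G_j=G_{j-1}+\mu_j(\,\cdot-z_{j-1}).$$
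The operator $G_j$ is $2$-Lipschitz and $\mu_j$-strongly monotone. Stage $j$ runs Algorithm 1 on $G_j+\partial\varphi$ from $z_{j-1}$, with $L=2$ and the next unused steps. It stops as soon as $t_k\ge D_j$, and its last iterate $x^k$ is $z_j$.

Suppose that the steps run out before stage $m$ finishes. In every stage, the value of $t$ before the last call is below $D_j$. By Lemma 2.2(b), stage $j$ contributes at most
$$1+2D_j+2\sqrt{MD_j}\le3D_j+2\sqrt{MD_j}$$
to the sum in (5). Since $D_j=4^{1-j}D_1$ and $D_1\le M/625$, that sum is at most
$$4D_1+4\sqrt{MD_1}\le\tfrac{104}{625}M<M/6.$$
This contradicts (5), so all stages finish.

Let $z_j^*$ be the zero of $G_j+\partial\varphi$. Lemma 2.2(a) gives $\|z_j-z_j^*\|\le\|z_{j-1}-z_j^*\|/8$. Since $\mu_j(z_{j-1}-z_j^*)\in(G_{j-1}+\partial\varphi)(z_j^*)$, monotonicity gives
$$\langle z_{j-1}-z_j^*,\,z_j^*-z_{j-1}^*\rangle\ge0.$$
Thus both $\|z_{j-1}-z_j^*\|$ and $\|z_j^*-z_{j-1}^*\|$ are at most $\|z_{j-1}-z_{j-1}^*\|$. Induction and the triangle inequality yield
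$$\|z_j-z_j^*\|\le8^{-j}R_0,\qquad\|z_{j-1}-z_m^*\|\le\tfrac87\,8^{1-j}R_0.$$
Take $z=z_m$, $z'=z_m^*$ and $v=\sum_{j=1}^m\mu_j(z_{j-1}-z_m^*)$. Then $v\in(G+\partial\varphi)(z')$ and
$$\|v\|\le\tfrac87\,4^{-m}R_0\sum_{j\ge1}2^{1-j}=\tfrac{16}7\,4^{-m}R_0.\qquad∎$$

*Proof of Theorem 2.1.* Replacing $(F,f,\alpha_k)$ by $(F/l,f/l,l\alpha_k)$, we may assume $l=1$. For every $x$ and every $b\in B(y)$,
$$r(x)\le\|x-y\|+\|F(x)+b\|. \tag{6}$$
Indeed, with $K=(I+B)^{-1}$ we have $y=K(y+b)$, and so
$$x-J(x,1)=\big[(I-K)(x+b)-(I-K)(y+b)\big]+\big[K(x+b)-K(x-F(x))\big].$$

Either the steps $\alpha_k\le1/2$ or the steps $\alpha_k>1/2$ contribute at least $W/2$ to the sum in (2). We use that group and discard the other answers. In both cases we apply Lemma 2.3 with $M=W$. Note that $(1+W)4^{-m}\le80001$.

*Short steps.* Take $G=F$, $\varphi=f$, $z_0=x^0$ and $\beta_k=\alpha_k$. Condition (5) holds. Using (6) with $y=z'$ and $b=v-F(z')$, we get
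$$r(z)\le2\|z-z'\|+\|v\|\le5\cdot4^{-m}R.$$

*Long steps.* On $H\times H$ define
$$G(x,p)=\tfrac16\big(F(x)+5p,\,-5x\big),\qquad\varphi(x,p)=\tfrac16f^*(5p),\qquad\beta_k=\frac6{25\alpha_k}.$$
Then $G$ is monotone and $1$-Lipschitz. Also $\beta_k<1/2$ and $\beta_k\ge1/(9\kappa_k)$, so (5) holds. From $\partial f^*=B^{-1}$ we obtain
$$(I+\beta_k\partial\varphi)^{-1}(x,p)=\Big(x,\ p-\frac1{5\alpha_k}(I+\alpha_kB)^{-1}(5\alpha_kp)\Big),$$
which costs one call with step $\alpha_k$.

If $x^*$ solves (1), then $(x^*,-F(x^*)/5)$ is a zero of $G+\partial\varphi$. With $z_0=(x^0,-F(x^0)/5)$ we may therefore take $R_0=1.02R$. Write $z=(x,p)$, $z'=(x',p')$ and $v=(v_1,v_2)$. The inclusion $v\in(G+\partial\varphi)(z')$ says that
$$F(x')+5p'=6v_1,\qquad5p'\in B\big(x'+\tfrac65v_2\big).$$
By (6),
$$r(x)\le2\|x-x'\|+6\|v_1\|+\tfrac65\|v_2\|\le2\|z-z'\|+7\|v\|\le19\cdot4^{-m}R.$$
Since $19\cdot80001<2\cdot10^6$, the theorem follows. ∎

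## 3 A matching lower bound

In this section a method knows $F$ completely and may perform any computation, but it learns about $B$ only through calls. Its queries and its output are arbitrary points. For a randomized method they are measurable functions of the earlier answers and a random seed.

Let $V$ be a real Hilbert space, and set
$$H=V^3,\qquad x^0=0,\qquad F(p,q,\lambda)=l\,(0,\lambda,-q),\qquad B(p,q,\lambda)=\partial g(p,q)\times\{0\}.$$
Then $F$ is skew, and (1) is the optimality system of $\min\{g(p,q)\mid lq=0\}$. Call a proper closed convex function $g$ *admissible* if this system has a solution of norm at most $R$.

**Theorem 3.1** Let $l,R>0$ and $N\ge1$. The following hold.

(a) Let $\dim V\ge3N+3$ and $M>0$. Consider a deterministic method with $N$ calls, whose steps may depend on earlier answers. There is an admissible $g$, quadratic on an affine subspace and $+\infty$ elsewhere, on which either the steps satisfy $W>M$ or the output satisfies
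$$r(x)\ge\frac{lR}{40(1+M)}. \tag{7}$$
In particular, for prescribed steps, (7) holds with $M=W$.

(b) Let $\dim V=\infty$ and $0<\eta<1$, and let the steps be prescribed. For every randomized method there is an admissible $g$ on which (7) holds, with $M=W$, with probability at least $1-\eta$.

We hide the directions of a chain from the method, as in [11]. Chains for proximal oracles, and their modification to resist randomization, appear in [15]. The cancellation in our short links is that of midpoint finite elements, known from absorbing boundary layers [7].

By scaling we assume $l=1$. Fix $M>0$ and put
$$C=4M+1,\qquad\tau=R/\sqrt{6C}.$$
Suppose that steps $\alpha_1,\dots,\alpha_{n-1}$ are given with
$$\sum_{k<n}\omega_k\le M,\qquad\omega_k=\min\{1,\sqrt{M/\kappa_k}\}. \tag{8}$$
Set $\alpha_n=1$, and take orthonormal vectors $e_1,\dots,e_n\in V$.

An index $k<n$ with $\omega_k<1$ is *short* if $\alpha_k<1$ and *long* otherwise. Denote these two sets by $\mathcal S$ and $\mathcal L$. All other indices, including $n$, are *full*. Put $c_k=1$ for full indices, and
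$$c_k=4\omega_k,\qquad\rho_k=\omega_k/(4M)\qquad(k\in\mathcal S\cup\mathcal L).$$
Then
$$\sum_{k=1}^nc_k\le C,\qquad\sum_{k\in\mathcal S\cup\mathcal L}\rho_k\le\frac14,\qquad c_k\rho_k=\begin{cases}\alpha_k,&k\in\mathcal S,\\1/\alpha_k,&k\in\mathcal L.\end{cases} \tag{9}$$
The type, the coefficients and the vector attached to $k$ form the $k$th *link*.

For $\psi=(\psi_0,\dots,\psi_n)\in\mathbb R^{n+1}$, write $s_k(\psi)=\psi_{k-1}+\psi_k$ and $d_k(\psi)=\psi_{k-1}-\psi_k$. Define
$$P\psi=\sum_{k\notin\mathcal L}\sqrt{c_k}\,s_k(\psi)e_k,\qquad Q\psi=\sum_{k\notin\mathcal S}\frac{d_k(\psi)}{\sqrt{c_k}}\,e_k,$$
$$\mathcal E(\psi,\chi)=\sum_{k\in\mathcal S}\frac{d_k(\psi)d_k(\chi)}{\rho_k}+\sum_{k\in\mathcal L}\rho_ks_k(\psi)s_k(\chi).$$
Fix $\delta\in[0,\tau/(4n)]$ and set
$$g(P\psi,Q\psi)=\tfrac12\mathcal E(\psi,\psi)+\delta\sum_{j=1}^n|\psi_j|\qquad\text{when }\psi_0=\tau, \tag{10}$$
with $g=+\infty$ elsewhere.

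The pair $(P\psi,Q\psi)$ determines $s_k$ or $d_k$ for each $k$. Together with $\psi_0=\tau$, it therefore determines $\psi$. Thus $g$ is well defined, proper, closed and convex. If $(b_1,b_2)\in\partial g(P\psi,Q\psi)$ and $\chi_0=0$, then the directional derivatives along $\pm\chi$ give
$$\big|\mathcal E(\psi,\chi)-\langle b_1,P\chi\rangle-\langle b_2,Q\chi\rangle\big|\le\frac\tau4\max_j|\chi_j|. \tag{11}$$

A call at $(p,q,\lambda)$ with step $\alpha_k$ returns $(P\psi,Q\psi,\lambda)$, where $\psi$ is the unique minimizer, subject to $\psi_0=\tau$, of
$$\alpha_k\mathcal E(\psi,\psi)+\|P\psi\|^2+\|Q\psi\|^2+2\alpha_k\delta\sum_{j=1}^n|\psi_j|-2\langle p,P\psi\rangle-2\langle q,Q\psi\rangle. \tag{12}$$
Define the *truncated answer* by also imposing $\psi_k=\dots=\psi_n=0$ in this minimization. It depends only on the query, on $\tau$ and $\delta$, and on the first $k$ links.

**Lemma 3.2** The answer to this call equals the truncated answer if $p$ and $q$ are orthogonal to $e_k,\dots,e_n$. If $\delta>0$, it is enough that
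$$|\langle p,e_j\rangle|+|\langle q,e_j\rangle|\le\varepsilon\qquad(j\ge k),$$
where $\varepsilon>0$ depends only on $\delta$, $M$ and the steps.

*Proof.* By (9), the quadratic part of (12) that comes from link $k$ is
$$c_k(s_k^2+d_k^2),\qquad(s_k^2+d_k^2)/c_k,\qquad\text{or}\qquad s_k^2+d_k^2,$$
according as $k$ is short, long or full. In each case it is a positive multiple of $\psi_{k-1}^2+\psi_k^2$. Hence (12) is the sum of a function of $\psi_0,\dots,\psi_{k-1}$ and a function of $\psi_k,\dots,\psi_n$.

The second function consists of a nonnegative quadratic form, the term $2\alpha_k\delta\sum_{j\ge k}|\psi_j|$, and a linear form. Under the first hypothesis the linear form vanishes. Under the second, its coefficients have absolute value at most $2\alpha_k\delta$ when $\varepsilon$ is small enough. In both cases zero minimizes the second function. ∎

**Lemma 3.3** The function $g$ is admissible. If $J(x,1)=(P\psi,Q\psi,\bar\lambda)$ with $\psi_0=\tau$ and $\psi_n=0$, then $x$ satisfies (7).

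*Proof.* Minimize the right side of (10) subject to $\psi_0=\tau$ and $Q\psi=0$. The second constraint means that $\psi_{k-1}=\psi_k$ for $k\notin\mathcal S$. Projecting every entry onto $[0,\tau]$ preserves the constraints and does not increase the objective. So there is a minimizer $\psi^*$ with entries in $[0,\tau]$, and $\|P\psi^*\|^2\le4\tau^2C$.

The objective is finite and convex, and the constraints are affine. Hence there is a multiplier $\lambda^*\in\operatorname{span}\{e_k:k\notin\mathcal S\}$ with $(0,-\lambda^*)\in\partial g(P\psi^*,0)$. Thus $x^*=(P\psi^*,0,\lambda^*)$ solves (1).

For $k\notin\mathcal S$, take $\chi_j=0$ for $j<k$ and $\chi_j=1$ for $j\ge k$. Then $Q\chi=-e_k/\sqrt{c_k}$, and $|\mathcal E(\psi^*,\chi)|\le\tau$ by (9). So (11) gives $|\langle\lambda^*,e_k\rangle|\le\frac54\tau\sqrt{c_k}$. Consequently
$$\|x^*\|^2\le\big(4+\tfrac{25}{16}\big)\tau^2C\le R^2,$$
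and $g$ is admissible.

Now put $\bar x=J(x,1)$ and
$$v=(v_1,v_2,v_3)=(I-F)(x-\bar x)\in(F+B)(\bar x).$$
Since $F$ is skew with norm one, $\|v\|\le\sqrt2\,r(x)$. The inclusion gives
$$v_3=-Q\psi,\qquad(v_1,v_2-\bar\lambda)\in\partial g(P\psi,Q\psi).$$
Let $D=\sum_{k\in\mathcal S}|d_k(\psi)|$ and $D'=\sum_{k\notin\mathcal S}|d_k(\psi)|$. Since $\psi_0=\tau$ and $\psi_n=0$, we have $D+D'\ge\tau$. The Cauchy–Schwarz inequality gives $D'\le\sqrt C\|v_3\|$. So if $D'\ge\tau/2$, then $\sqrt C\|v\|\ge\tau/2$.

Otherwise $D>\tau/2>D'$, and $|\psi_j|\le D+D'\le2D$ for all $j$. Define $\chi$ by $\chi_0=0$, by $d_k(\chi)=d_k(\psi)$ for $k\in\mathcal S$, and by $d_k(\chi)=0$ for the other $k$. Then
$$Q\chi=0,\qquad|\chi_j|\le D,\qquad\|P\chi\|\le2D\sqrt C.$$
By (9) and the Cauchy–Schwarz inequality, the short links contribute at least $4D^2$ to $\mathcal E(\psi,\chi)$. The long links contribute at least $-\frac14(4D)(2D)=-2D^2$. Thus (11) yields
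$$2D^2\le\mathcal E(\psi,\chi)\le2D\sqrt C\,\|v_1\|+\tau D/4,$$
and so $\sqrt C\|v_1\|\ge D-\tau/8\ge3\tau/8$.

In both cases,
$$r(x)\ge\frac{3\tau}{8\sqrt{2C}}=\frac{3R}{8\sqrt{12}\,C}\ge\frac R{10C}\ge\frac R{40(1+M)}.\qquad∎$$

*Proof of Theorem 3.1.* Part (a). Take $\delta=0$ and build the links while the method runs. Suppose that call $k$ has just been made and that $\sum_{j\le k}\omega_j\le M$. Give link $k$ the type and coefficients determined by $\alpha_k$. Choose a unit vector $e_k$ orthogonal to $e_1,\dots,e_{k-1}$ and to the first two components of queries $1,\dots,k$. Return the truncated answer.

If the sum first exceeds $M$ at call $n\le N$, end the chain with a full link $n$. If this never happens, put $n=N+1$. In that case regard $x-F(x)$, where $x$ is the output, as query $n$ with step $1$, and add a full link $n$. In both cases choose $e_n$ by the same rule as before. There are at most $3N+2$ orthogonality conditions, so every choice is possible.

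Condition (8) holds, so the resulting $g$ is admissible by Lemma 3.3. By Lemma 3.2, all the answers given are the true answers for this $g$. If $n\le N$, then $W>M$ by (3). If $n=N+1$, then Lemma 3.2 shows that $J(x,1)$ has $\psi_n=0$, and Lemma 3.3 gives (7).

Part (b). Take $M=W$, $n=N+1$ and $\delta=\tau/(4n)$. Condition (8) holds, and all the types and coefficients, as well as $\varepsilon$, are fixed in advance. Let $(h_i)$ be an infinite orthonormal sequence in $V$. We choose $e_k=h_{i_k}$ inductively, starting from $i_0=0$.

Given $e_1,\dots,e_{k-1}$, run the method with truncated answers to its first $k-1$ calls. This defines a random $k$th query $(p,q,\lambda)$, where query $n$ is again $x-F(x)$. For every seed, $\langle p,h_i\rangle$ and $\langle q,h_i\rangle$ tend to zero. We can therefore fix $i_k>i_{k-1}$ so that, with probability at least $1-\eta/n$,
$$|\langle p,h_i\rangle|+|\langle q,h_i\rangle|\le\varepsilon\qquad\text{for all }i\ge i_k.$$
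This defines one nonrandom admissible $g$. With probability at least $1-\eta$, all $n$ events occur. Lemma 3.2 then shows inductively that the true run agrees with the truncated run and that $J(x,1)$ has $\psi_n=0$. Lemma 3.3 completes the proof. ∎

## 4 Applications

We apply the bounds to constant steps and to the increasing steps of [6].

**Example 1** Let $\alpha_k=\alpha$, and put $\kappa=\max\{l\alpha,1/(l\alpha)\}$. Equation (2) gives $W=\min\{N,N^2/\kappa\}$. Hence the rate $lR/N$ is attainable exactly when $\kappa\lesssim N$. For $0<\epsilon\le1/80$, the optimal number of calls that guarantees $r(x)\le\epsilon lR$ in every dimension has order
$$\frac1\epsilon+\sqrt{\frac\kappa\epsilon}. \tag{13}$$

For comparison, run the method of [6] with constant step $\alpha$, projection set $X=H$, and its parameters $\rho\in(0,1)$ and $\theta\in(0,2)$. Identify $\mathbb R^2$ with $\mathbb C$ and let $F(x)=ilx$. Take $B=0$ if $l\alpha\le1$, and let $B$ be the normal cone of $\{0\}$ otherwise. In both cases $r(x)=l|x|$. The iteration is $x^{k+1}=(1-\rho\theta\zeta)x^k$, where, respectively,
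$$\zeta=\frac{il\alpha}{1+il\alpha}\qquad\text{or}\qquad\zeta=\frac1{1+il\alpha}.$$
Since $\operatorname{Re}\zeta=|\zeta|^2=1/(1+\kappa^2)$,
$$|x^{k+1}|^2=\Big(1-\frac{\rho\theta(2-\rho\theta)}{1+\kappa^2}\Big)|x^k|^2\ge\frac{|x^k|^2}{1+\kappa^{-2}}.$$
If $|x^0|=R$, then $r(x^k)\le\epsilon lR$ requires $k\ge2\kappa^2\log(1/\epsilon)$. So at a fixed accuracy these iterates need at least order $\kappa^2$ calls. By (13), this can be reduced to order $\sqrt\kappa$ on the whole class (1), and no further.

**Example 2** When $F$ is skew, the rule of [6] always selects $\alpha_k=\alpha_{k-1}(1+\delta_k)$, where $\{\delta_k\}$ is required to be summable. The nonsummable choice $\delta_k=c/(k+1)$ with $c>0$ gives $\kappa_k\asymp k^c$, as do decreasing steps $\alpha_k\asymp k^{-c}$. With these steps, the best dimension-free bound on $r(x)/(lR)$ over all methods has the following order. The constants depend on $c$ and on the constants in $\kappa_k\asymp k^c$.

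| Growth exponent | Optimal order |
|---|---|
| $0<c\le1$ | $N^{-1}$ |
| $1<c<2$ | $N^{c-2}$ |
| $c=2$ | $(\log N)^{-2}$ |
| $c>2$ | $1$ |

Indeed, (2) and (3) give
$$\min\Big\{N,\frac{N^2}{\max_k\kappa_k}\Big\}\le W\le\min\Big\{N,\Big(\sum_{k=1}^N\kappa_k^{-1/2}\Big)^2\Big\},$$
which settles every case except $c=2$. For $c=2$ it gives $W\lesssim(\log N)^2$. For large $N$ we then have $\kappa_k\ge W$ whenever $k\ge\sqrt N$, and (2) yields
$$\sqrt W\ge\sum_{\sqrt N\le k\le N}\kappa_k^{-1/2}\asymp\log N.$$
Thus, on convex programs, the steps may grow linearly with no loss in the optimal order. If they grow like a power greater than two, no method has a dimension-free residual bound that tends to zero.
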